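Claude

*Autonomous unpublished manuscript*

*Research article*

# The price of cancelling biases in transfer learning for sparse linear discriminant analysis

**Abstract:** The error bound of Wang, Ma, Li and Lin for the Trans-LPD estimator involves a pooled moment residual, in which the biases of different auxiliary studies may cancel. We ask how closely a classifier can approach the best value $\rho$ of this bound over all $2^K$ sets of studies. The model is Gaussian, with balanced classes, bounded eigenvalues and signal, an $s$-sparse discriminant direction in $\mathbb R^p$, and $n$ target observations. For equally large auxiliary studies of total size at least $4s\log p/\rho$, we prove that the minimax excess risk is at least of order
$$\min\Big\{1,\ \frac{s\log(ep/s)}{n},\ \rho+\frac{s\log(1+K/s)}{n}+\sqrt{\frac{\rho K}{n}}\Big\}.$$
A computationally inefficient classifier that knows $s$ attains this rate up to a factor $\sqrt{\log(e+K/s)}$, with unknown and unequal covariance matrices. It follows that, for large auxiliary samples, the optimal remainder in an oracle inequality over all sets has exact order $\min\{1,K/n,s\log(ep/s)/n\}$. Removing the remaining logarithm from the upper bound would prove that the Gilbert–Varshamov bound for balanced binary codes has the optimal order.

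**Keywords:** transfer learning; linear discriminant analysis; source selection; minimax lower bound; balanced codes

**Mathematics Subject Classification:** 62H30, 62C20, 94B65

## 1. Introduction

Auxiliary studies can compensate for a small target sample, provided that one can decide which of them to use. This decision rests on the same small sample, so it has a statistical price.

Much of the theory measures the bias of each study separately. Li et al. [2] and Tian and Feng [3] do so for sparse regression. Hanneke and Kpotufe [4] and Chakraborty and Maity [5] establish limits on adaptation to unknown individual biases.

Other work allows a combination of studies to approximate the target. Mansour et al. [6] show that an unknown mixture of $K$ sources costs $\sqrt{K/n}$, up to logarithms, for general bounded losses. Lin et al. [7] obtain a cost $K/n$ in regression when each source parameter can be estimated and the approximation error is small in $\ell_1$. These rates are relatives of the optimal rates of aggregation [8, 9].

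For linear discriminant analysis (LDA), Cai and Liu [10] estimate the discriminant direction by linear programming. Cai and Zhang [11] show that the single-study minimax excess risk has order $s\log p/n$. Other forms of transfer for LDA are studied in [12, 13].

Our starting point is the Trans-LPD method of Wang et al. [1], which applies the program of [10] to pooled moments. Their bound for a fixed set of studies depends on the supremum norm of a *signed* average of residuals. Studies that are individually poor can therefore form an excellent set. Their adaptive guarantee, however, covers only $K+1$ nested sets.

We study how far that guarantee can be improved toward all $2^K$ sets. The answer contains two effects that are not visible in the rate $K/n$.

- When the cancellation is almost exact, the price is at most of order $s\log(1+K/s)/n$. This is the rate of aggregation with $s$-sparse weights [9], although here the weights need not be sparse.
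- An imperfect cancellation is amplified by the number of studies. An oracle error $\rho$ costs $\sqrt{\rho K/n}$, until the target-only rate is reached.

### 1.1. Model set-up

Study $k\in\{0,1,\dots,K\}$ consists of $n_k/2\ge2$ observations from each of $N(\mu_1^{(k)},\Sigma^{(k)})$ and $N(\mu_2^{(k)},\Sigma^{(k)})$. All observations are independent. Study $0$ is the target; we omit its superscript and write $n=n_0$. Put
$$\delta^{(k)}=\mu_1^{(k)}-\mu_2^{(k)},\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta_R=\beta^\top\Sigma\beta .$$
The excess risk $\mathcal E(\psi)$ of a classifier is its target misclassification probability under equal priors, minus the Bayes risk $\Phi(-\sqrt{\Delta_R}/2)$.

As in [1], define for $S\subseteq\{1,\dots,K\}$
$$r^{(k)}=\Sigma^{(k)}\beta-\delta^{(k)},\qquad N_S=n+\sum_{k\in S}n_k,\qquad \eta_S=\Big\|\sum_{k\in S}\frac{n_k}{N_S}r^{(k)}\Big\|_\infty .$$
Under the conditions of [1, Lemma 2.1], Trans-LPD with the set $S$ has squared error $O_p(s\log(pK)/N_S+s\eta_S^2)$. We take as our benchmark
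$$\rho_*=\min_{S}\Big\{\frac{s\log p}{N_S}+s\eta_S^2\Big\}.\tag{1.1}$$

### 1.2. Article structure and notations

Section 2 describes the classifier and states the results. Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $v_I$ for the restriction of $v$ to the coordinates in $I$. A set is $\epsilon$-separated if its distinct points are at distance at least $\epsilon$. Positive constants $c,C,\dots$ depend only on the constant $\kappa$ in Condition C1 below, and $\asymp$ means equality up to such constants. Define
$$g(x)=x\log(1+K/x),\qquad \Lambda=\min\Big\{1,\frac{s\log(ep/s)}n\Big\}.$$
The function $g$ is increasing, concave and subadditive, with $(\log2)\min(x,K)\le g(x)\le K$. The quantity $\Lambda$ is the target-only rate. Our lower and upper rates are
$$\Psi(\rho)=\min\Big\{\Lambda,\ \rho+\frac{g(s)}n+\sqrt{\frac{\rho K}n}\Big\},$$
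$$\overline\Psi(\rho)=\min\Big\{\Lambda,\ \rho+\frac{g(s)}n+\sqrt{\frac{\rho K}n\log\Big(e+\frac K{n\rho}\Big)}\Big\}.$$
The function $\overline\Psi$ is nondecreasing, and $\overline\Psi(t\rho)\le t\overline\Psi(\rho)$ for $t\ge1$.

## 2. Transfer learning with an unknown set of studies

### 2.1. Rationale and moment equations

The procedure of [1] ranks studies by estimates of $\|r^{(k)}\|_\infty$. Even exact scores can miss the minimizer in (1.1). Take three studies of equal size at least $n$, with $r^{(1)}=\tau e_1$ and $r^{(2)}=-r^{(3)}=2\tau e_2$. Every nonempty set on the ranked path contains study 1 and has $\eta_S\ge\tau/4$, whereas $\eta_{\{2,3\}}=0$.

We therefore score candidate directions. A sparse vector receives a good score if it nearly solves some weighted moment equation. The target sample then chooses among the vectors with good scores, and the price depends on how many distinguishable ones there are.

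### 2.2. The classifier

#### 2.2.1. Data processing and notations

Let $\widehat\delta^{(k)}$ be the difference of the class sample means in study $k$. Let $\widehat\Sigma^{(k)}$ be the within-class sample covariance with divisor $n_k-2$, and let $\widehat\mu$ be the midpoint of the target sample means. For a probability vector $w\in\mathbb R^K$, set
$$\widehat\Sigma_w=\sum_{k=1}^K w_k\widehat\Sigma^{(k)},\qquad \widehat\delta_w=\sum_{k=1}^K w_k\widehat\delta^{(k)},\qquad \frac1{n_w}=\max_{1\le k\le K}\frac{w_k}{n_k}.$$
Call $w$ *regular* if its entries are rational and every principal submatrix of $\widehat\Sigma_w$ of order at most $c_1n_w/\log p$ has its eigenvalues in $[1/(2\kappa),2\kappa]$.

Let $\mathcal B=\{b:\|b\|_0\le s,\ \|b\|\le\kappa\}$. Fix a finite net $\mathcal G\subset\mathcal B$ of radius $(n_0+\dots+n_K)^{-1/2}$. The constants $c_1$, $C_0>2\kappa$ and $A_0$ are chosen in the Appendix, in this order.

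#### 2.2.2. The steps of the procedure

**Step 1: Scores from the auxiliary data.** For $b\in\mathcal B$, let
$$\widehat\rho(b)=\min\Big\{1,\ \inf_{w\text{ regular}}\Big(\frac{s\log p}{n_w}+s\|\widehat\Sigma_wb-\widehat\delta_w\|_\infty^2\Big)\Big\}.$$

**Step 2: Candidate sets.** For $0\le j\le\lceil\log_2n\rceil$, put $\epsilon_j^2=2^j/n$ and
$$\mathcal G_j=\{b\in\mathcal G:\overline\Psi(\widehat\rho(b))\le\epsilon_j^2\}.$$
Let $\mathcal N_j$ be a maximal $C_0\epsilon_j$-separated subset of $\mathcal G_j$, chosen by a fixed rule.

**Step 3: Selection with the target data.** Let $\widehat Q(b)=\frac12b^\top\widehat\Sigma b-b^\top\widehat\delta$. Choose $(\widehat j,\widehat\beta)$ to minimize $\widehat Q(b)+A_0\epsilon_j^2$ over all $j$ and $b\in\mathcal N_j$.

**Step 4: Classification.** The rule $\widehat\psi$ assigns $z$ to class 1 when $(z-\widehat\mu)^\top\widehat\beta\ge0$.

The procedure uses $s$ and $\kappa$, but not $\rho_*$. It is a statistical benchmark, and we make no claim of efficient computation.

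### 2.3. Minimax properties

**(C1).** The eigenvalues of $\Sigma,\Sigma^{(1)},\dots,\Sigma^{(K)}$ and the number $\Delta_R$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge1$.

**(C2).** $\|\beta\|_0\le s$, where $2\le s\le p/2$, and $K\ge4$.

These conditions imply $\beta\in\mathcal B$. Unlike [1], we do not assume $n\ge Cs\log p$. Define
$$\mathfrak R(\rho)=\inf_{\widetilde\psi}\ \sup\ \mathbb E\,\mathcal E(\widetilde\psi).$$
The infimum is over all classifiers built from all the data. The supremum is over all parameters satisfying C1–C2 and $\rho_*\le\rho$. The lower bounds need one more condition.

**(C3).** $n_1=\dots=n_K$ and $\rho\ge4s\log p/(Kn_1)$.

The restriction on $\rho$ is mild, since $\rho_*\ge s\log p/(n+Kn_1)$ for equal sizes.

An *$\alpha$-balanced code* of length $m$ and size $M$ is a family $x^1,\dots,x^M\in\{\pm1\}^m$ with $|\langle x^a,x^{a'}\rangle|\le\alpha m$ for $a\ne a'$. Each such code produces a hard transfer problem.

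**Lemma 2.1.** *Assume C1–C3. Let $t,M$ be integers with $1\le t\le s-1$ and $2\le M\le(p-1)/t$. If an $\alpha$-balanced code of size $M$ and length $m\le K/(2t)$ exists, then*
$$\mathfrak R(\rho)\ge c\min\Big\{1,\ \frac{t\log M}n,\ \frac{t\rho}{s\alpha^2}\Big\}.$$
*The last term is omitted if $\alpha=0$. For $\alpha=1$ the bound holds without a code.*

**Theorem 2.1 (Lower bound).** *Under C1–C3,*
$$\mathfrak R(\rho)\ge c\,\Psi(\rho).$$
*This remains true if all covariance matrices equal $I_p$ and the auxiliary distributions are known exactly.*

The same proof applies if $\log p$ is replaced by $\log(pK)$ in both (1.1) and C3.

The upper bound rests on the following deterministic estimate, which does not involve $p$. With unequal covariances, the solution of the moment equation is a nonlinear function of $w$. The vectors being counted therefore need not lie near a $K$-dimensional subspace.

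**Lemma 2.2.** *Fix any auxiliary data, $0<\rho<1$ and $\epsilon\ge C_0\sqrt\rho$. Let $\mathcal P\subset\{b\in\mathcal B:\widehat\rho(b)\le\rho\}$ be $\epsilon$-separated with diameter at most $4\epsilon$. Then*
$$\log|\mathcal P|\le C\,g\big(s+K\rho/\epsilon^2\big).$$

The classifier competes with all convex weights, as well as with all sets. Put
$$\rho_\circ=\min_w\Big\{\frac{s\log p}{n_w}+s\Big\|\sum_kw_kr^{(k)}\Big\|_\infty^2\Big\},$$
where $w$ ranges over the probability simplex.

**Theorem 2.2 (Adaptive upper bound).** *Under C1–C2, for arbitrary study sizes,*
$$\mathbb E\|\widehat\beta-\beta\|^2+\mathbb E\,\mathcal E(\widehat\psi)\le C\,\overline\Psi(\rho_\circ)\le C'\,\overline\Psi(\rho_*).$$

**Corollary 2.1 (Minimax rate).** *Under C1–C3,*
$$c\,\Psi(\rho)\le\mathfrak R(\rho)\le C\sqrt{\log(e+K/s)}\ \Psi(\rho).$$
*Moreover, $\mathfrak R(\rho)\asymp\Psi(\rho)$ in each of the following cases: $K\le s$; $\ \rho\le s^2/(Kn)$; $\ \rho\ge K/n$; $\ \rho\ge n\Lambda^2/K$.*

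**Corollary 2.2 (Price of competing with every set).** *Assume C1–C2, and let $\Gamma_*=\min\{1,K/n,s\log(ep/s)/n\}$. Then*
$$\mathbb E\,\mathcal E(\widehat\psi)\le C(\rho_*+\Gamma_*).$$
*Conversely, let $A\ge1$, $n_1=\dots=n_K$ and $Kn_1\ge CA^2s\log p/\Gamma_*$. If a classifier satisfies $\mathbb E\,\mathcal E\le A\rho_*+\Gamma$ for all parameters obeying C1–C2, then $\Gamma\ge c\,\Gamma_*/A$.*

The remainder in [1, Theorem 2.2] vanishes when $\log K=o(n)$. By Corollary 2.2, no method can extend such a guarantee to all sets. With large auxiliary samples, a vanishing remainder is possible if and only if $\min\{K,s\log(ep/s)\}=o(n)$.

We do not close the logarithmic gap in Corollary 2.1. The next result identifies an obstacle.

**Proposition 2.1.** *Suppose that, for $s=2$, the bound $\mathfrak R(\rho)\le C\Psi(\rho)$ holds whenever C1–C3 hold. Then every $\alpha$-balanced code with $0<\alpha<1$ and length $m\ge2$ satisfies*
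$$\log M\le C'(\alpha^2m+\log m).$$

For fixed small $\alpha$ and large $m$, the Gilbert–Varshamov argument gives codes with $\log M\ge c\alpha^2m$. The best upper bound known to us has order $\alpha^2m\log(1/\alpha)$ [14, 15]; see [16] for a recent account. Improving $\overline\Psi$ to $\Psi$ would close this gap, which dates from 1977. In the other direction, larger codes would improve Theorem 2.1 through Lemma 2.1.

## 3. Examples

These examples are consequences of the results above and of their proofs. Conditions C1–C3 are assumed.

### 3.1. How many studies erase the gain

Let $s\log(ep/s)\le n$. Suppose that the best set improves the target-only rate by a factor $\varepsilon\in(0,1)$, so that $\rho=\varepsilon\Lambda$. As soon as
$$K\ge\varepsilon^{-1}s\log(ep/s),$$
we have $\mathfrak R(\rho)\asymp\Lambda$, and the entire gain is lost.

If instead $K\ge s$ and $\rho\le s^2/(Kn)$, then
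$$\mathfrak R(\rho)\asymp\frac sn\log\frac{e\min(K,p)}s .$$
In this case transfer improves the order of the risk whenever $\log(eK/s)=o(\log(ep/s))$.

### 3.2. A residual below the parametric level

Take $s=2$, $K=n$ and $p=\lceil e^{\sqrt n}\rceil$. Then
$$\mathfrak R(n^{-1})\asymp n^{-1/2},\qquad \mathfrak R(n^{-2})\asymp\frac{\log n}{n}.$$
Both benchmark values are at most $1/n$. Yet the first leaves the auxiliary data useless in the minimax sense, while the second permits an almost parametric rate. For $1<a<2$, the risk $\mathfrak R(n^{-a})$ equals $n^{-a/2}$ up to logarithmic factors.

### 3.3. Studies that satisfy mean–variance similarity

Suppose that $p\le n^D$ for a fixed $D\ge1$. In Appendix B, replace $M$ by $\min(M,\lceil\sqrt n\rceil)$. This reduces $\log M$ by a factor of at most $2D$. The codes used there have $m\ge K/(4t)$, so (B.1) gives
$$\|\delta^{(k)}-\delta\|^2\le Ct^2\vartheta^2M\le Cs^2n^{-1/2}\log n .$$
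Hence Theorem 2.1 persists, with $c$ depending on $D$, when every study lies in the similarity class $\mathcal A_q(h_M,h_q)$ of [1] with $h_q=0$ and $h_M=Cs^2n^{-1/2}\log n$.

## 4. Conclusions

Under C1–C2 and with large auxiliary samples, the fixed-set bound of [1] can be attained for all sets at once at an additive price of order $\min\{1,K/n,s\log(ep/s)/n\}$. No smaller price is possible uniformly. The finer rate $\Psi$ shows how the price depends on the accuracy of the cancellation.

Two questions remain open. One is the logarithmic factor in the intermediate range of Corollary 2.1. The other is whether a polynomial-time method can attain Theorem 2.2.

## Appendix

We use Hoeffding's inequality, Bernstein's inequality and the moment generating function bound for sub-exponential variables [17, Chapter 2]. We also use the volume bound: in a $d$-dimensional normed space, a ball of radius $h$ has $\epsilon$-packing and $\epsilon$-covering numbers at most $(1+2h/\epsilon)^d$.

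### Appendix A. Excess risk and estimation error

Comparisons of the following kind are standard; see [11].

**Lemma A.1.** *(a) Under C1, if $\widehat b$ is independent of $\widehat\mu$, the rule $\mathbf 1\{(z-\widehat\mu)^\top\widehat b\ge0\}$ satisfies $\mathbb E\,\mathcal E\le C(\mathbb E\|\widehat b-\beta\|^2+1/n)$.*

*(b) For a unit vector $\beta$, let $\mathcal E_\beta$ be the excess risk for the classes $N(\pm\beta/2,I_p)$. For all unit vectors $\beta,\beta'$ and every classifier $\psi$,*
$$\mathcal E_\beta(\psi)+\mathcal E_{\beta'}(\psi)\ge c\|\beta-\beta'\|^2 .$$

*Proof.* (a) Condition on $\widehat b=b$. The case $b=0$ is trivial because $\|\beta\|\ge1/\kappa$. Otherwise put $\|b\|_\Sigma^2=b^\top\Sigma b$ and
$$a=\frac{\delta^\top b}{2\|b\|_\Sigma},\qquad \xi=\frac{(\widehat\mu-(\mu_1+\mu_2)/2)^\top b}{\|b\|_\Sigma}\sim N(0,1/n).$$
The risk is $\frac12\Phi(-a+\xi)+\frac12\Phi(-a-\xi)\le\Phi(-a)+\xi^2$. Since $\Phi$ is Lipschitz, the claim follows from
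$$\frac{\|\beta\|_\Sigma}2-a=\frac{\|\beta\|_\Sigma}4\Big\|\frac b{\|b\|_\Sigma}-\frac\beta{\|\beta\|_\Sigma}\Big\|_\Sigma^2\le\frac{\|b-\beta\|_\Sigma^2}{\|\beta\|_\Sigma}.$$

(b) The average of the two risks is the risk of classifying between two Gaussian mixtures. The difference of the mixture densities has the sign of $\sinh(z^\top\beta/2)+\sinh(z^\top\beta'/2)$, which is the sign of $z^\top(\beta+\beta')$. The average risk is therefore at least $\Phi(-\|\beta+\beta'\|/4)$. Finally, $\|\beta+\beta'\|/4\le\frac12-\|\beta-\beta'\|^2/16$. ∎

### Appendix B. Proofs of Lemma 2.1 and Theorem 2.1

Nearly orthogonal vectors were used in [18, 19] to obtain lower bounds for reinforcement learning and bandits under misspecification in the supremum norm. We adapt that device to averages of subsets of studies.

*Proof of Lemma 2.1.* Choose distinct coordinate vectors $e_0$ and $e_{i,j}$, for $i\le t$ and $j\le M$. Set
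$$\vartheta^2=\min\Big\{\frac1t,\frac{\log M}n,\frac\rho{2s\alpha^2}\Big\},\qquad b_0=\sqrt{1-t\vartheta^2}\,e_0 .$$
For $a\in\{1,\dots,M\}^t$, let $\beta^a=b_0+\vartheta\sum_ie_{i,a_i}$. This is an $s$-sparse unit vector. The target classes are $N(\pm\beta^a/2,I_p)$.

The auxiliary classes are $N(\pm\delta^{(k)}/2,I_p)$ and do not depend on $a$. Index $2mt$ of the studies by triples $(i,l,\varsigma)$, with $i\le t$, $l\le m$ and $\varsigma=\pm1$, and put
$$\delta^{(i,l,\varsigma)}=b_0+\varsigma\,\frac{K-mt}m\,\vartheta\sum_{j=1}^Mx^j_l\,e_{i,j}.\tag{B.1}$$
The remaining studies have $\delta^{(k)}=b_0$.

Let $S_a$ consist of these remaining studies and the studies $(i,l,x_l^{a_i})$. Then $|S_a|=K-mt\ge K/2$ and
$$\frac1{|S_a|}\sum_{k\in S_a}\delta^{(k)}=b_0+\vartheta\sum_{i,j}\frac{\langle x^{a_i},x^j\rangle}m\,e_{i,j}.$$
This vector is within $\alpha\vartheta$ of $\beta^a$ in the supremum norm. Thus $s\eta_{S_a}^2\le\rho/2$, and C3 gives $\rho_*\le\rho$. If $\alpha=1$, the same conclusion follows by taking every $\delta^{(k)}=b_0$ and pooling all studies.

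Give $a$ the uniform prior. The statistic $\widehat\delta\sim N(\beta^a,4I_p/n)$ is sufficient. Fix $i$ and condition on the other entries of $a$. Let $P_j$ be the law of $\widehat\delta$ when $a_i=j$, and let $P_0$ be its law when the mean of block $i$ is zero. Then
$$\mathbb E_0(dP_j/dP_0)^2=e^{n\vartheta^2/4}\le M^{1/4}.$$
For any estimator $\widetilde a$, two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_jP_j(\widetilde a_i=j)\le\frac{M^{1/8}}M\sum_j\sqrt{P_0(\widetilde a_i=j)}\le M^{-3/8}\le2^{-3/8}.$$
Hence $\mathbb E\|\beta^{\widetilde a}-\beta^a\|^2\ge ct\vartheta^2$.

Given a classifier $\widetilde\psi$, let $\widetilde a$ minimize $a'\mapsto\mathcal E_{\beta^{a'}}(\widetilde\psi)$. Lemma A.1(b) gives $2\mathcal E_{\beta^a}(\widetilde\psi)\ge c\|\beta^{\widetilde a}-\beta^a\|^2$, which completes the proof. ∎

*Proof of Theorem 2.1.* Put $M_*=\lfloor p/s\rfloor\ge2$. Then $(s-1)M_*\le p-1$ and $\log M_*\ge c\log(ep/s)$. It suffices to prove $\mathfrak R(\rho)\ge c\min(\Lambda,x)$ for each of the three summands $x$ in $\Psi$.

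*The term $\rho$.* Apply Lemma 2.1 with $\alpha=1$, $t=s-1$ and $M=M_*$.

*The term $g(s)/n$.* Let $t=\min(s-1,\lfloor K/4\rfloor)$, and let $m$ be the largest power of two not exceeding $K/(2t)$. Then $m\ge\max(2,K/(4t))$, so $m^4\ge1+K/s$. Use $M=\min(m,M_*)$ rows of a Hadamard matrix, for which $\alpha=0$. If $t=s-1$, then $t\log M\ge c\min\{g(s),s\log(ep/s)\}$. Otherwise $t\log M\ge cK\ge cg(s)$.

*The term $\omega=\sqrt{\rho K/n}$.* By the first two cases, we may assume that $\omega>\rho$ and $n\omega>100\min(s,K)$. Put
$$\alpha^2=\rho/\omega=n\omega/K<1 .$$
It follows that $K>n\omega>100s$. Take $t=s-1$ and $m=\lfloor K/(2t)\rfloor\ge K/(4t)$. Then $\alpha^2m\ge n\omega/(4s)\ge25$.

Two independent uniform words violate the balance condition with probability at most $2e^{-\alpha^2m/2}$. By a union bound, there is a code of size $M=\min(\lfloor e^{\alpha^2m/4}\rfloor,M_*)$. For this code, $t\log M/n\ge c\min(\omega,\Lambda)$ and $t\rho/(s\alpha^2)\ge\omega/2$. ∎

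### Appendix C. Proof of Lemma 2.2

We first show that, among vectors in a low-dimensional space, many must share a set of large coordinates. The trace–rank inequality with a polynomial kernel is the method of Alon [15]. Here each vector receives its own monomial. The subsequent increment argument is in the spirit of the spread-set method of [20].

**Lemma C.1.** *Let $B\ge1$, $\ell\ge\sigma\ge1$ and $\gamma=e^{-13B}\ell/(\ell+4K)$. Write $J(v)=\{j:v_j^2>\gamma/\sigma\}$. Let $(v^a)_{a\in\mathcal A}$ be a nonempty finite family in a subspace $V\subseteq\mathbb R^p$ of dimension at most $K$. Suppose that there are sets $T_a$ with*
$$\|v^a_{J(v^a)}\|^2\le B,\qquad \|v^a_{T_a}\|\ge1,\qquad (v_j^a)^2\ge1/\sigma\quad(j\in T_a).$$
*Then some set $I$ satisfies $I\subseteq T_a$ and $\|v_I^a\|\ge1/2$ for at least $(\gamma^3/e^2)^{B\ell}|\mathcal A|$ indices $a$.*

*Proof.* Note that $T_a\subseteq J(v^a)$. For $j\in T_a$, put $m_j^a=\lfloor\ell(v_j^a)^2\rfloor\ge\ell(v_j^a)^2/2$. For a set $J$ of coordinates, define
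$$d_a(J)=\sum_{j\in T_a\setminus J}m_j^a,\qquad F(J)=\sum_{a\in\mathcal A}\gamma^{d_a(J)} .$$
Then $\ell/2\le d_a(\emptyset)\le B\ell$ and
$$\gamma^{B\ell}|\mathcal A|\le F(J)\le|\mathcal A|.\tag{C.1}$$
The integers $d_a(J)$ take at most $B\ell+1\le e^{B\ell}$ values. So there is a value $d$ for which $\mathcal A'=\{a:d_a(J)=d\}$ satisfies
$$|\mathcal A'|\gamma^d\ge e^{-B\ell}F(J).\tag{C.2}$$

Suppose that $d>\ell/4$. Consider the matrix
$$G_{aa'}=\prod_{j\in T_a\setminus J}\big(v_j^{a'}/v_j^a\big)^{m_j^a},\qquad a,a'\in\mathcal A'.$$
Its diagonal entries equal one. Each row lists the values of a polynomial of degree $d$ on $V$. Hence
$$\operatorname{rank}G\le\binom{K+d}d\le\{e(1+4K/\ell)\}^d=\big(e^{1-13B}/\gamma\big)^d\le e^{-3B\ell}\gamma^{-d}.$$
Since $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{a,a'}G_{aa'}^2$, some column $a'$ satisfies
$$\sum_{a\in\mathcal A'}G_{aa'}^2\ge\frac{|\mathcal A'|}{\operatorname{rank}G}\ge e^{2B\ell}F(J).$$

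Put $J'=J\cup J(v^{a'})$. For $j\in T_a\setminus J'$, we have $(v_j^{a'}/v_j^a)^2\le\gamma$. For the other factors, use $x\le e^x$ and $m_j^a\le\ell(v_j^a)^2$. This gives
$$G_{aa'}^2\le\gamma^{d_a(J')}\exp\Big(\ell\sum_{j\in J(v^{a'})}(v_j^{a'})^2\Big)\le e^{B\ell}\gamma^{d_a(J')}.$$
Consequently $F(J')\ge e^{B\ell}F(J)$.

Start with $J=\emptyset$ and repeat this step as long as $d>\ell/4$. By (C.1), there are at most $\log(1/\gamma)\le1/\gamma$ steps. Each step adds at most $B\sigma/\gamma$ coordinates. We end with $|J|\le B\ell/\gamma^2$ and $d\le\ell/4$.

At this point, (C.1) and (C.2) give $|\mathcal A'|\ge(\gamma/e)^{B\ell}|\mathcal A|$. For $a\in\mathcal A'$,
$$\ell\|v^a_{T_a\cap J}\|^2\ge d_a(\emptyset)-d\ge\ell/4 .$$
Also $|T_a|\le B\sigma\le B\ell$. The number of subsets of $J$ with at most $B\ell$ elements is at most
$$\gamma^{-2B\ell}(1+\gamma^2)^{|J|}\le(e/\gamma^2)^{B\ell}.$$
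Take $I$ to be the most frequent value of $T_a\cap J$ on $\mathcal A'$. ∎

*Proof of Lemma 2.2.* We may assume $|\mathcal P|\ge2$, so that $\epsilon\le2\kappa$. Put $\lambda^2=2\rho/s$. For each $b\in\mathcal P$, choose a regular $w=w(b)$ with
$$\|\widehat\Sigma_wb-\widehat\delta_w\|_\infty\le\lambda,\qquad n_w/\log p\ge\lambda^{-2}.$$
Set $B=\lceil192\kappa^2\rceil^2$, $\chi^2=1-1/(8B^2)$ and $H=g(s+K\rho/\epsilon^2)$. Let $i_0$ be the least integer with $4\chi^{i_0}<1/3$. Both $B$ and $i_0$ depend only on $\kappa$.

**Claim.** *Let $\epsilon/3\le h\le4\epsilon$, and let $\sigma\le2s(B+1)^{i_0}$ be a positive integer. Suppose that $\mathcal P'\subseteq\mathcal P$ and $z\in\mathbb R^p$ satisfy $\|b-z\|\le h$ and $\|b-z\|_0\le\sigma$ for all $b\in\mathcal P'$. Then there is an $x$ with $\|x\|_0\le B\sigma$ such that $\|b-z-hx\|\le\chi h$ for at least $e^{-CH}|\mathcal P'|$ points of $\mathcal P'$.*

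To deduce the lemma, apply the claim $i_0$ times, starting from $z\in\mathcal P$, $h=4\epsilon$ and $\sigma=2s$. We obtain a ball of radius less than $\epsilon/3$ containing at least $e^{-Ci_0H}|\mathcal P|$ points. Such a ball contains at most one point of $\mathcal P$.

We now prove the claim. Write $u=(b-z)/h$. If at least half of the points have $\|u\|<1/2$, take $x=0$. Otherwise discard those points. To each remaining point attach
$$v=\frac{48\kappa}h\big(\widehat\delta_w-\widehat\Sigma_wz\big)=48\kappa\big(\widehat\Sigma_wu+\xi\big),\qquad \|\xi\|_\infty\le3\lambda/\epsilon .$$
All the vectors $v$ lie in the single space
$$V=\operatorname{span}\{\widehat\delta^{(k)}-\widehat\Sigma^{(k)}z:1\le k\le K\}.$$

Since $\sigma\lambda^2/\epsilon^2\le4(B+1)^{i_0}/C_0^2$ and $\epsilon\le2\kappa$, a large $C_0$ ensures that
$$\sqrt\sigma\|\xi\|_\infty\le\frac1{16\kappa},\qquad \sigma\le q:=\lfloor c_1/(2\lambda^2)\rfloor .$$
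Regularity gives $u^\top\widehat\Sigma_wu\ge1/(8\kappa)$, and $\|(\widehat\Sigma_wu)_U\|\le2\kappa$ whenever $|U|\le q$. Therefore
$$\langle u,v\rangle\ge3,\qquad \|v\|_{(\sigma)}^2:=\max_{|U|\le\sigma}\|v_U\|^2\le B.\tag{C.3}$$

Let $U$ index the $q$ entries of $\widehat\Sigma_wu$ that are largest in absolute value, or all entries if $q\ge p$. The other entries are at most $2\kappa/\sqrt q\le C\lambda/\epsilon$ in absolute value. Hence there is a constant $C_1$, independent of $C_0$, such that $|v_j|>C_1\lambda/\epsilon$ implies both $j\in U$ and $|v_j|\le96\kappa|(\widehat\Sigma_wu)_j|$. Thus
$$\sum_jv_j^2\,\mathbf 1\{|v_j|>C_1\lambda/\epsilon\}\le B.\tag{C.4}$$
Enlarge $C_0$ so that $C_1\lambda/\epsilon<\sigma^{-1/2}$. Put
$$\ell=\sigma\big(1+5e^{13B}C_1^2K\lambda^2/\epsilon^2\big),$$
and note that $g(\ell)\le CH$.

*Case 1: $\ell\le K$.* In Lemma C.1 we then have $\gamma/\sigma\ge C_1^2\lambda^2/\epsilon^2$, so (C.4) gives its first hypothesis. Let
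$$T=\{j:|v_j|\ge\sigma^{-1/2},\ |u_j|\ge|v_j|/B\}.$$
By (C.3),
$$3\le\langle u,v\rangle\le\|v_T\|+\sigma^{-1/2}\|u\|_1+B^{-1}\|v\|_{(\sigma)}^2\le\|v_T\|+2 .$$
Lemma C.1 therefore applies. It yields a set $I$ such that $I\subseteq\operatorname{supp}(u)$ and $\|u_I\|\ge1/(2B)$ for a fraction at least $e^{-Cg(\ell)}$ of the points.

Cover the unit ball of $\mathbb R^I$ by at most $(1+8B)^\sigma\le e^{Cg(\ell)}$ balls of radius $1/(4B)$. Let $x$ be the center of a ball that contains $u_I$ for the largest number of these points. For those points,
$$\|u-x\|^2=\|u\|^2-\|u_I\|^2+\|u_I-x\|^2\le\chi^2 .$$

*Case 2: $\ell>K$.* Apply the volume bound in $V$ with the norm $\|\cdot\|_{(\sigma)}$. By (C.3), a fraction at least $(1+4\sqrt B)^{-K}\ge e^{-Cg(\ell)}$ of the vectors $v$ lie within distance one of a fixed member $v'$ of the family.

Let $y$ retain the entries of $v'$ with absolute value at least $\sigma^{-1/2}$. By (C.4), $\|y\|^2\le B$ and $\|y\|_0\le B\sigma$. For the selected points,
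$$\langle u,y\rangle\ge\langle u,v\rangle-\|v-v'\|_{(\sigma)}-\sigma^{-1/2}\|u\|_1\ge1 .$$
With $x=y/B$, we obtain $\|u-x\|^2\le1-1/B\le\chi^2$. This proves the claim. ∎

### Appendix D. Proof of Theorem 2.2

Let $\beta_0\in\mathcal G$ be a point nearest to $\beta$.

*Step 1: The score of $\beta_0$.* For fixed $w$, the matrix $\widehat\Sigma_w$ is a weighted sum of independent matrices $XX^\top$, with $X$ centered Gaussian. The weights sum to one and are at most $2/n_w$. For unit vectors $u,v$, Bernstein's inequality gives
$$P\big(|u^\top(\widehat\Sigma_w-\mathbb E\widehat\Sigma_w)v|>x\big)\le2e^{-cn_w\min(x,x^2)}.\tag{D.1}$$

Put $q=\min(p,\lfloor c_1n_w/\log p\rfloor)$. Apply (D.1) with $u=v$ and $x=1/(4\kappa)$ on $1/4$-nets of the unit spheres of all $q$-dimensional coordinate subspaces. These nets have at most $(9p)^q\le e^{3c_1n_w}$ points in total. For small $c_1$, a rational $w$ therefore fails to be regular with probability at most $2e^{-cn_w}\le C/n_w$.

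Suppose that $\rho_\circ<1$. Choose a rational $w$ whose value in the definition of $\rho_\circ$ is at most $2\rho_\circ$. Then $\log p\le n_w$. The vector $\widehat\Sigma_w\beta_0-\widehat\delta_w$ has mean within $\kappa/\sqrt{n_w}$ of $\sum_kw_kr^{(k)}$, because $n_w\le n_1+\dots+n_K$.

Each coordinate of $\widehat\delta_w$ is Gaussian with variance at most $4\kappa/n_w$. Together with (D.1), a union bound and integration show that the centered vector has expected squared supremum norm at most $C\log p/n_w$. Thus $\mathbb E\widehat\rho(\beta_0)\le C\rho_\circ$. This bound is trivial when $\rho_\circ\ge1$.

Since $\overline\Psi(x)\le(1+x/\rho_\circ)\overline\Psi(\rho_\circ)$, we conclude that
$$\mathbb E\,\overline\Psi(\widehat\rho(\beta_0))\le C\,\overline\Psi(\rho_\circ).\tag{D.2}$$

*Step 2: Counting the candidates.* Let $\epsilon\ge C_0\epsilon_j$, and let $\mathcal P\subseteq\mathcal G_j$ be nonempty and $\epsilon$-separated with diameter at most $4\epsilon$. We show that $\log|\mathcal P|\le C2^j$.

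If $\epsilon_j\ge1$, then $|\mathcal P|=1$. If $s\log(ep/s)\le2^j$, use $|\mathcal P|\le\binom ps9^s$.

In the remaining case, $\epsilon_j^2<\Lambda$. Put $\rho=\max_{\mathcal P}\widehat\rho$, $x=\epsilon_j^2/\rho$ and $y=K/(n\rho)$. The definition of $\mathcal G_j$ gives
$$x\ge1,\qquad g(s)\le2^j,\qquad y\log(e+y)\le x^2 .$$
Considering $x\le y$ and $x>y$ separately shows that $y\log(1+x)\le x^2$. This is equivalent to $g(K/x)\le2^j$. Lemma 2.2 now gives
$$\log|\mathcal P|\le C\{g(s)+g(K/x)\}\le C2^j .$$

Consequently, a subset of $\mathcal G_j$ of diameter at most $4\epsilon$ splits into at most $e^{C2^j}$ sets of diameter at most $2\epsilon$. By iteration, a ball of radius $2^iC_0\epsilon_j$, with $i\ge1$, contains at most $e^{Ci2^j}$ points of $\mathcal N_j$. For any fixed $c_3>0$, summation over dyadic shells yields
$$\sum_{b\in\mathcal N_j}e^{-c_3n\|b-\beta\|^2}\le e^{C2^j}+\sum_{i\ge2}e^{(Ci-c_34^{i-1})2^j}\le e^{C'2^j}.\tag{D.3}$$

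*Step 3: Selection.* We use the exponential-moment argument for penalized estimators; see [21]. Condition on the auxiliary data. For $b\in\mathcal B$, put $u=b-\beta$ and
$$Z_b=\widehat Q(b)-\widehat Q(\beta)=\tfrac12u^\top\widehat\Sigma(b+\beta)-u^\top\widehat\delta .$$
Then $\mathbb EZ_b=\frac12u^\top\Sigma u$.

The first term is an average of $n-2$ independent variables with sub-exponential norm at most $C\|u\|$. The second is an independent Gaussian variable with variance at most $4\kappa\|u\|^2/n$. Since $\|u\|\le2\kappa$, there are small constants $c_2,c_3$ with
$$\mathbb Ee^{-c_2nZ_b}\le\exp\Big\{\Big(-\frac{c_2}{2\kappa}+Cc_2^2\Big)n\|u\|^2\Big\}\le e^{-2c_3n\|u\|^2}.$$

Let $Y_{j,b}=c_3n\|b-\beta\|^2-c_2n(Z_b+A_0\epsilon_j^2)$. For large $A_0$, Jensen's inequality and (D.3) give
$$\mathbb E\max_{j,\,b\in\mathcal N_j}Y_{j,b}\le\log\sum_je^{(C'-c_2A_0)2^j}\le0 .$$
By the definition of $\widehat\beta$, it follows that
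$$\mathbb E\|\widehat\beta-\beta\|^2\le C\min_{j,\,b\in\mathcal N_j}\big(\|b-\beta\|^2+\epsilon_j^2\big).$$

Take the least $j$ with $\beta_0\in\mathcal G_j$, and a point of $\mathcal N_j$ within $C_0\epsilon_j$ of $\beta_0$. Since $\|\beta_0-\beta\|^2\le1/n\le\overline\Psi$, the right-hand side is at most $C\overline\Psi(\widehat\rho(\beta_0))$. Averaging over the auxiliary data and using (D.2) proves the estimation bound.

Because the classes are balanced, $\widehat\mu$ is independent of $(\widehat\delta,\widehat\Sigma)$, and hence of $\widehat\beta$. Lemma A.1(a) gives the classification bound.

*Step 4: From weights to sets.* Let $S$ attain $\rho_*$. If $N_S\ge2n$, the weights $w_k=n_k\mathbf 1\{k\in S\}/(N_S-n)$ show that $\rho_\circ\le4\rho_*$. Otherwise $\rho_*\ge s\log p/(2n)\ge\Lambda/4$. In both cases, $\overline\Psi(\rho_\circ)\le4\overline\Psi(\rho_*)$. ∎

### Appendix E. Proofs of the corollaries and of Proposition 2.1

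*Proof of Corollary 2.1.* Put $y=K/(n\rho)$. The square-root term of $\overline\Psi$ is
$$W=\frac Kn\sqrt{\frac{\log(e+y)}y}.$$
If $y\le(e+K/s)^4$, then $\log(e+y)\le C\log(e+K/s)$. Otherwise
$$W\le C\frac Kny^{-1/4}\le C\frac{\min(s,K)}n\le C\frac{g(s)}n .$$
With Theorems 2.1 and 2.2, this proves the two-sided bound and the case $K\le s$.

If $K>s$ and $\rho\le s^2/(Kn)$, then $y\ge(K/s)^2$. Since $\log(e+y)/y$ decreases, $W\le Cg(s)/n$. If $\rho\ge K/n$, then $y\le1$ and the logarithm is bounded. If $\rho\ge n\Lambda^2/K$, then $\Psi=\overline\Psi=\Lambda$. ∎

*Proof of Corollary 2.2.* The upper bound follows from $g(s)\le K$ and $W\le\rho(e+y)=e\rho+K/n$.

For the converse, let $c\le1$ be the constant in Theorem 2.1. Put $\zeta=c/(2A)$ and $\rho=\zeta^2\Gamma_*$. Then C3 holds and $\Psi(\rho)\ge\zeta\Gamma_*$. Hence
$$\Gamma\ge(c\zeta-A\zeta^2)\Gamma_*=\frac{c^2\Gamma_*}{4A}.\qquad∎$$

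*Proof of Proposition 2.1.* Take a code with $M\ge2$. Set $t=1$, $K=2m$ and $p=M+2$. Choose an even $n\ge\max(4,\log M)$, put $\rho=\alpha^2\log M/n$, and take $n_1$ large enough for C3. Lemma 2.1 and the assumed upper bound give
$$\log M\le C\big(\alpha^2\log M+\log m+\alpha\sqrt{m\log M}\big).$$
If $C\alpha^2\le1/2$, the conclusion follows by rearrangement. Otherwise it follows from $M\le2^m$, since the words are distinct. ∎

## References

1. P. Wang, X. Ma, H. Li, L. Lin, Transfer learning for sparse linear discriminant analysis based on mean-variance similarity, AIMS Press, 2026.
2. S. Li, T. Cai, H. Li, Transfer learning for high-dimensional linear regression: Prediction, estimation, and minimax optimality, *J. Roy. Stat. Soc. Ser. B*, **84** (2022), 149–173.
3. Y. Tian, Y. Feng, Transfer learning under high-dimensional generalized linear models, *J. Am. Stat. Assoc.*, **118** (2023), 2684–2697.
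4. S. Hanneke, S. Kpotufe, A no-free-lunch theorem for multitask learning, *Ann. Stat.*, **50** (2022), 3119–3143.
5. A. Chakraborty, S. Maity, The statistical cost of adaptation in multi-source transfer learning, 2026, arXiv:2605.09471.
6. Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu, A theory of multiple-source adaptation with limited target labeled data, In: *Proceedings of AISTATS*, 2021, arXiv:2007.09762.
7. Z. Lin, J. Zhao, F. Wang, H. Wang, Profiled transfer learning for high dimensional linear model, 2024, arXiv:2406.00701.
8. A. B. Tsybakov, Optimal rates of aggregation, In: *Proceedings of COLT*, 2003, 303–313.
9. P. Rigollet, A. B. Tsybakov, Exponential screening and optimal rates of sparse estimation, *Ann. Stat.*, **39** (2011), 731–771.
10. T. Cai, W. Liu, A direct estimation approach to sparse linear discriminant analysis, *J. Am. Stat. Assoc.*, **106** (2011), 1566–1577.
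11. T. Cai, L. Zhang, High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data, *J. Roy. Stat. Soc. Ser. B*, **81** (2019), 675–705.
12. H. Zhang, A. Auddy, H. Lee, Transfer learning via regularized linear discriminant analysis, 2025, arXiv:2501.02411.
13. Y. Zhang, Y. Fan, W. Luo, J. Hu, Transfer learning for linear discriminant analysis with a shared classification signal, 2026, arXiv:2607.06936.
14. R. McEliece, E. Rodemich, H. Rumsey, L. Welch, New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities, *IEEE T. Inform. Theory*, **23** (1977), 157–166.
15. N. Alon, Perturbed identity matrices have high rank: Proof and applications, *Combin. Probab. Comput.*, **18** (2009), 3–15.
16. J.-T. Hsieh, S. Mohanty, R. Y. Zhang, Explicit almost-optimal $\varepsilon$-balanced codes via free expander walks, 2026, arXiv:2601.12606.
17. R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
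18. S. Du, S. Kakade, R. Wang, L. Yang, Is a good representation sufficient for sample efficient reinforcement learning? In: *Proceedings of ICLR*, 2020.
19. T. Lattimore, C. Szepesvári, G. Weisz, Learning with good feature representations in bandits and in RL with a generative model, In: *Proceedings of ICML*, 2020.
20. R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, *Ann. Math.*, **194** (2021), 795–815.
21. T. Zhang, Information-theoretic upper and lower bounds for statistical estimation, *IEEE T. Inform. Theory*, **52** (2006), 1307–1321.
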